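# THE EXACT RANGE OF GLOBAL CONVERGENCE OF NEWTON'S METHOD FOR THE REGULARIZED $p$-LAPLACIAN ON NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponents $p$ for which Newton's method, with a constant step $\tau\in(0,1]$, converges from every initial guess for the regularized $p$-Laplace equation on all subdivisions of a given graph, with arbitrary edge lengths and data. The range is $1+\tau/2\le p\le p^*$. Once the boundary vertices are identified, $p^*=\infty$ if the graph is a tree, $p^*=3$ if it has circuits but no two share an edge, and $p^*=2$ otherwise. For $p>p^*$ there are data for which the method has an attracting periodic orbit, although every Jacobian is a symmetric M-matrix. For full steps and linear finite elements, with arbitrary meshes and elementwise constant coefficients, the range is $3/2\le p\le3$ in one dimension and $3/2\le p\le2$ in two.

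**A.M.S. (MOS) Subject Classification Codes.** 65H10, 65J15, 65N22, 35J92, 37C25.

**Key Words and Phrases.** Newton's method, global convergence, order convexity, M-matrix, $p$-Laplacian, nonlinear network, attracting periodic orbit.

## 1. Introduction

This paper asks when Newton's method

$$u_{k+1}=u_k-\tau G'(u_k)^{-1}G(u_k)\quad(k\ge0)\tag{1}$$

finds the zero of $G$ from every initial guess. The step $\tau\in(0,1]$ is fixed, and $\tau=1$ is the classical method. The operator $G$ is a discretization of the Dirichlet problem for

$$-\operatorname{div}\big(\kappa\,(\varepsilon^2+|\nabla u|^2)^{(p-2)/2}\nabla u\big)=f,\qquad p>1,\ \varepsilon>0,\ \kappa>0.\tag{2}$$

The theory of convergence structures of Meyer [9] and Argyros [1] joins two kinds of theorem. Those of Kantorovich type need a good initial guess. The monotone ones, which go back to Baluev [3] (see [10, §13.3]), are global. They rest on the inverse positivity of $G'$ and on order convexity. For (2) on a graph the first property holds everywhere. The second fails in general, because the flux in an edge enters the equations at its two ends with opposite signs. So (2) is a basic test of how much of the global theory survives without order convexity.

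Known global results for such equations use a line search [5], damping adapted to the problem [4], [7], or a different linearization [2], [6]. Failures of Newton's method for strictly convex functions are also known [8], but there the function is built to fit the orbit. To our knowledge, the range of global convergence of (1) for the fixed law (2) has not been determined.

We show that on graphs this range is

$$1+\tau/2\le p\le p^*,\tag{3}$$

where $p^*\in\{2,3,\infty\}$ depends only on the topology (Theorem 1). Here convergence is required for all subdivisions, edge lengths and data. For linear finite elements with arbitrary meshes and elementwise constant $\kappa$, the range is (3) with $p^*=3$ in one dimension and $p^*=2$ in two (Theorem 2).

The case $p\le2$ is elementary, and convergence there follows from the energy inequality familiar from Kačanov's method [6]. The new results concern $p>2$, where a Newton step can increase the energy by an arbitrary amount. In Section 2 we prove convergence by enclosing the limit points with a tangent taken at a suitable center. In Section 3 we construct the attracting orbits. Section 4 treats finite elements and ends with an example from pipe flow.

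## 2. Global Convergence Analysis

Throughout, $p>1$, $\varepsilon>0$ and $0<\tau\le1$. We put

$$m=p-1,\qquad \nu=p-2,\qquad \beta=\tau/m,\qquad \alpha=1-\beta,\tag{4}$$

$$w(x)=(\varepsilon^2+x^2)^{\nu/2},\qquad \varphi(x)=xw(x),\qquad \varphi'(x)=w(x)\,\frac{\varepsilon^2+mx^2}{\varepsilon^2+x^2}>0.\tag{5}$$

**Definition 1.** Let $\Gamma$ be a finite connected graph with at least one edge and a nonempty set of boundary vertices. Multiple edges are allowed. A *network on* $\Gamma$ consists of a subdivision of $\Gamma$ with at least one interior (non-boundary) vertex, a length $\ell_e>0$ for each of its edges, a load $f_i$ at each interior vertex, and a prescribed value at each boundary vertex.

Orient each edge $e$ from $e^-$ to $e^+$. A function $u$ on the vertices has *slopes* $x_e=(u(e^+)-u(e^-))/\ell_e$. For $u$ with the prescribed boundary values and $i$ interior, let

$$G_i(u)=\sum_{e^+=i}\varphi(x_e)-\sum_{e^-=i}\varphi(x_e)-f_i.\tag{6}$$

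The orientation is immaterial because $\varphi$ is odd. The operator $G$ is the gradient of the strictly convex and coercive energy

$$J(u)=\frac1p\sum_e\ell_e(\varepsilon^2+x_e^2)^{p/2}-\sum_if_iu(i),\tag{7}$$

so it has exactly one zero $u^*$. Each $G'(u)$ is a weighted Dirichlet Laplacian, hence a symmetric nonsingular M-matrix. Thus (1) is always well defined.

**Definition 2.** Let $\hat\Gamma$ be the graph obtained by identifying all boundary vertices of $\Gamma$. Counting loops as circuits, set

$$p^*(\Gamma)=\begin{cases}\infty&\text{if }\hat\Gamma\text{ has no circuit},\\ 3&\text{if }\hat\Gamma\text{ has a circuit, but no edge lies on two circuits},\\ 2&\text{otherwise}.\end{cases}\tag{8}$$

An interval with both ends prescribed has $p^*=3$. A star with three prescribed ends has $p^*=2$.

**Definition 3.** An $L$-periodic orbit of (1) is *attracting* if the derivative of the $L$-fold iteration map at a point of the orbit has spectral radius less than one.

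Such an orbit attracts an open set of initial guesses. By the implicit function theorem it persists under small smooth perturbations of $G$.

We shall work edge by edge, with the scalar maps

$$N(x,g)=x+\tau\,\frac{g-\varphi(x)}{\varphi'(x)},\tag{9}$$

$$Y(x,g)=N(x,g)-\alpha x=\frac{\tau g}{\varphi'(x)}+\chi(x),\qquad \chi(x)=-\frac{\beta\nu\varepsilon^2x}{\varepsilon^2+mx^2}.\tag{10}$$

The function $\chi$ is bounded.

**Lemma 1.** *Let $u_k$ $(k\ge0)$ have the prescribed boundary values and slopes $x_{e,k}$. Define the fluxes $g_{e,k}$ by $x_{e,k+1}=N(x_{e,k},g_{e,k})$. Then (1) holds if and only if, for all $k$ and all interior vertices $i$,*

$$\sum_{e^+=i}g_{e,k}-\sum_{e^-=i}g_{e,k}=f_i.\tag{11}$$

*Proof.* We have $g_{e,k}=\varphi(x_{e,k})+\varphi'(x_{e,k})(x_{e,k+1}-x_{e,k})/\tau$. So (11) says that $G(u_k)+G'(u_k)(u_{k+1}-u_k)/\tau=0$. □

Let $A_x(t)=\varphi(x)+\varphi'(x)(t-x)$ be the tangent at $x$. For $a\le b$, let the *center* $c$ be the point of $\varphi^{-1}([a,b])$ nearest to $0$, and define the compact interval

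$$I(a,b)=\{t: a\le A_c(t)\le b\}.\tag{12}$$

**Lemma 2.** *Let $p\ge2$ and $x_{k+1}=N(x_k,g_k)$. Then*

$$\min\{x_k,\,0,\,g_k/\varphi'(0)\}\le x_{k+1}\le\max\{x_k,\,0,\,g_k/\varphi'(0)\}.\tag{13}$$

*If $(g_k)$ is bounded, with $a=\liminf g_k$ and $b=\limsup g_k$, then $(x_k)$ is bounded and its limit points lie in $I(a,b)$. In particular, $g_k\to g$ implies $x_k\to\varphi^{-1}(g)$.*

*Proof.* By (5), $\varphi'$ is even and nondecreasing on $[0,\infty)$. Hence

$$A_x(t)\ge A_c(t)\ \ \text{if }0\le c\le x\le t,\qquad A_x(t)\ge A_0(t)\ \ \text{if }t\ge\max\{x,0\}.\tag{14}$$

For $x<0$ the second inequality follows from $A_x(0)\ge0$ and $\varphi'(x)\ge\varphi'(0)$. If $t=N(x,g)$, then $g=A_x(x+(t-x)/\tau)$. Since $\tau\le1$,

$$t\ge x\ \Rightarrow\ g\ge A_x(t),\qquad t\le x\ \Rightarrow\ g\le A_x(t).\tag{15}$$

Together, (14) and (15) give the upper bound in (13). The lower bound follows by oddness.

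Suppose that $(g_k)$ is bounded. Then so is $(x_k)$, by (13). Let $Q=\liminf x_k$ and $P=\limsup x_k$. Passing to subsequences, we find $x,\tilde x\in[Q,P]$ and $g,\tilde g\in[a,b]$ with $P=N(x,g)$ and $Q=N(\tilde x,\tilde g)$. By (15),

$$A_x(P)\le b,\qquad a\le A_{\tilde x}(Q).$$

If $a\le0\le b$, then $c=0$. The inequality $A_0(P)\le b$ follows from (14) when $P\ge0$ and is trivial when $P<0$. In the same way $A_0(Q)\ge a$.

If $a>0$, then $\varphi(c)=a\le A_{\tilde x}(Q)\le\varphi(\tilde x)$, so $\tilde x\ge c>0$. Convexity on $[0,\infty)$ gives $A_{\tilde x}(c)\le\varphi(c)\le A_{\tilde x}(Q)$. Thus $Q\ge c$, that is, $A_c(Q)\ge a$. Now $c\le x\le P$, and (14) gives $A_c(P)\le b$. The case $b<0$ is symmetric. □

The exponent $3$ enters through the next lemma.

**Lemma 3.** *Let $2<p\le3$ and $a<b$. Then $Y(t,a)<Y(t',b)$ for all $t,t'\in I(a,b)$.*

*Proof.* By oddness we may assume $c\ge0$. From (9) and (10),

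$$Y(t,g)-\beta c=\frac{\tau}{\varphi'(t)}\big(g-\Psi_c(t)\big),\qquad \Psi_c(t)=\varphi(t)-\frac{t-c}{m}\,\varphi'(t).\tag{16}$$

We claim that

$$\varphi(c)<\Psi_c(t)<A_c(t)\qquad(0\le c<t).\tag{17}$$

By (5),

$$\frac{\Psi_c(t)-\varphi(c)}{t-c}=c\,\frac{w(t)-w(c)}{t-c}+\frac{\nu}{m}\,\varepsilon^2(\varepsilon^2+t^2)^{\nu/2-1},$$

which is positive. Since $0<\nu\le1$, we have $w'\le\nu(\varepsilon^2+c^2)^{(\nu-1)/2}$ on $[c,\infty)$. Also $c\sqrt{\varepsilon^2+c^2}<c^2+\varepsilon^2/2$. The right side is therefore less than

$$(\varepsilon^2+c^2)^{\nu/2-1}\Big[\nu c^2+\Big(\frac\nu2+\frac{\nu}{1+\nu}\Big)\varepsilon^2\Big]\le(\varepsilon^2+c^2)^{\nu/2-1}(mc^2+\varepsilon^2)=\varphi'(c).$$

This proves (17).

If $c>0$, then $I(a,b)\subset[c,\infty)$. If $c=0$, then $\Psi_c$ and $A_c$ are odd. In both cases, for $t\in I(a,b)\setminus\{c\}$, the number $\Psi_c(t)$ lies strictly between $\varphi(c)$ and $A_c(t)$, and hence in $(a,b)$. For these $t$, (16) gives $Y(t,a)<\beta c<Y(t,b)$. Finally, $Y(c,a)\le\beta c\le Y(c,b)$ and $Y(c,a)<Y(c,b)$. □

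**Lemma 4.** *Let $2<p\le3$ and let $\mu$ be a finite nonzero measure. Let $x_0,o,q$ be bounded measurable functions with $\inf q>0$. Suppose that real numbers $s_k$ and $D$ satisfy*

$$x_{k+1}=N(x_k,\,s_kq+o),\qquad \int x_k\,d\mu=D\qquad(k\ge0).\tag{18}$$

*Then $(s_k)$ has a finite limit $s$, the functions $x_k$ are uniformly bounded, and $x_k\to\varphi^{-1}(sq+o)$ pointwise.*

*Proof.* Put $y_k=Y(x_k,s_kq+o)=x_{k+1}-\alpha x_k$. Then

$$\int y_k\,d\mu=\beta D\qquad(k\ge0).\tag{19}$$

We first prove boundedness. By oddness we may assume $D\ge0$. Choose $\underline s$ so that $\underline g=\underline sq+o$ satisfies $\underline g\le\min\{0,\varphi'(0)x_0\}$ everywhere.

Suppose that $\varphi'(0)x_k\ge\underline g$. By (17) and oddness, $\Psi_0(x_k)\ge\min\{0,\varphi'(0)x_k\}\ge\underline g$. So $Y(x_k,\underline g)\le0$ by (16). As $Y$ is strictly increasing in $g$, (19) forces $s_k\ge\underline s$. Then (13) gives $\varphi'(0)x_{k+1}\ge\underline g$.

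By induction the $x_k$ are uniformly bounded below. Their integrals are constant, so they are bounded in $L^1(\mu)$. Chebyshev's inequality then bounds $\int q/\varphi'(x_k)\,d\mu$ away from zero. On the other hand, $s_k\int q/\varphi'(x_k)\,d\mu$ is bounded by (10) and (19), since $o$, $\chi$ and $1/\varphi'$ are bounded. Hence $(s_k)$ is bounded, and by (13) the $x_k$ are uniformly bounded.

Suppose now that $a=\liminf s_k<b=\limsup s_k$. Choose subsequences $s_{k_n}\to a$ and $s_{j_n}\to b$. At each point, Lemma 2 places the limit points of $(x_k)$ in $I(aq+o,bq+o)$. Lemma 3 and the compactness of this interval give

$$\liminf_{n\to\infty}\,(y_{j_n}-y_{k_n})>0\quad\text{at each point}.$$

These differences are uniformly bounded and have integral zero by (19). This contradicts Fatou's lemma. So $(s_k)$ converges, and Lemma 2 gives the convergence of $(x_k)$. □

The main result is the following.

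**Theorem 1.** *Let $\Gamma$ be as in Definition 1, and let $p>1$, $\varepsilon>0$, $0<\tau\le1$.*

*(a) If $1+\tau/2\le p\le p^*(\Gamma)$, then (1) converges to $u^*$ for every network on $\Gamma$ and every initial guess.*

*(b) If $p<1+\tau/2$, then for every network on $\Gamma$ with zero loads and zero boundary values, $\|u_k\|_\infty\to\infty$ whenever $\|u_0\|_\infty$ is large enough.*

*(c) If $p>p^*(\Gamma)$, then for some network on $\Gamma$ with zero boundary values, (1) has a nonconstant attracting periodic orbit.*

*Proof of (a).* Let first $p\le2$, and put $d_e=x_{e,k+1}-x_{e,k}$. The concavity of $t\mapsto(\varepsilon^2+t)^{p/2}$ gives

$$\begin{aligned}J(u_{k+1})-J(u_k)&\le G(u_k)\cdot(u_{k+1}-u_k)+\frac12\sum_e\ell_ew(x_{e,k})d_e^2\\&=-\sum_e\ell_e\Big(\frac{\varphi'(x_{e,k})}{\tau}-\frac{w(x_{e,k})}2\Big)d_e^2.\end{aligned}\tag{20}$$

By (5), $\varphi'/w$ is a convex combination of $1$ and $m$ with positive weight on $1$. It therefore exceeds $\tau/2$. Thus $J$ decreases, $(u_k)$ is bounded, and the coefficients in the last sum stay away from zero. It follows that $u_{k+1}-u_k\to0$. Hence $G(u_k)\to0$ and $u_k\to u^*$.

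Now let $2<p\le p^*(\Gamma)$. The circuits of the subdivided graph $\hat\Gamma$ are edge-disjoint, and we orient each of them consistently. By (11), $g_{e,k}-g_{e,0}$ is a circulation on this graph. (The balance at the identified vertex follows from the balance at the others.)

On an edge that lies on no circuit, $g_{e,k}$ is therefore independent of $k$, and $x_{e,k}$ converges by Lemma 2.

If there is a circuit, then $p\le3$. Along it $g_{e,k}=s_k+g_{e,0}$ for some numbers $s_k$. The sum of $\ell_ex_{e,k}$ along it is zero or a difference of two boundary values, and does not depend on $k$. So Lemma 4 applies with $\mu(\{e\})=\ell_e$.

Thus all slopes converge. Therefore $(u_k)$ converges, and by (1) its limit is $u^*$.

*Proof of (b).* Here $\alpha<-1$. Let $h=u_{k+1}-\alpha u_k$ have slopes $h_e$, and put $\chi_e=\chi(x_{e,k})$. By (10) and (11),

$$\sum_e\ell_e\varphi'(x_{e,k})(h_e-\chi_e)v_e=0$$

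for the slopes $v_e$ of every function $v$ that vanishes on the boundary. This determines $h$ linearly from $(\chi_e)$.

Suppose that only one $\chi_e$ is nonzero. The choice $v=h$ gives $|h_e|\le|\chi_e|$. On the subdivided $\hat\Gamma$, the function $h$ is harmonic away from the ends of $e$, so it takes its extreme values there. As it vanishes at one vertex, $\|h\|_\infty\le\ell_e|\chi_e|$.

By linearity, $\|h\|_\infty\le C=\sup|\chi|\sum_e\ell_e$ in general. Hence $\|u_{k+1}\|_\infty\ge|\alpha|\,\|u_k\|_\infty-C$, which proves (b). □

Part (c) is proved in Section 3.

**Remark 1.** Lemma 4 needs no discretization. Let $2<p\le3$ and consider (2) on $(0,1)$, with $f\in L^1$ and $\kappa,1/\kappa\in L^\infty$. Newton's method is then (18) with $x_k=u_k'$, $q=1/\kappa$ and $o(t)=-\kappa(t)^{-1}\int_0^tf$. So it converges from every Lipschitz initial guess with the prescribed boundary values, in $W^{1,r}(0,1)$ for every $r<\infty$.

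## 3. Attracting Periodic Orbits

In this section $p>2$, so that $0<\alpha,\beta<1$. The scaling $(u,f,\varepsilon)\mapsto(\lambda u,\lambda^mf,\lambda\varepsilon)$, $\lambda>0$, maps orbits to orbits. It is therefore enough to construct an example for one small $\varepsilon$.

Write $N_\varepsilon$ for (9). For $x\ne0$ this map is smooth in $(x,g,\varepsilon)$ up to $\varepsilon=0$, where

$$N_0(x,g)=\alpha x+\beta g|x|^{-\nu},\qquad \partial_xN_0(x,g)=\alpha-\frac{\nu\beta g}{|x|^\nu x}.\tag{21}$$

Note that $\alpha-\nu\beta=1-\tau$. At $x=0$ we have instead

$$N_\varepsilon(0,g)=\tau\varepsilon^{-\nu}g,\qquad \partial_xN_\varepsilon(0,g)=1-\tau.\tag{22}$$

Our plan is to prescribe periodic fluxes first, and then to choose edges whose slopes fit together. An edge whose slope reaches $0$ can make a large jump, by (22), and these jumps provide the necessary freedom. Passing through an inflection point to make an orbit attracting is the device of the classical example $x^3-2x+2$; see [11].

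**Definition 4.** A *drive* is a $T$-periodic real sequence $s=(s_k)_{k\in\mathbf Z}$, $T\ge2$, whose $T$ values are distinct.

A *regular response* to $s$ is a $T$-periodic sequence of nonzero numbers such that, for some constant $o$,

$$x_{k+1}=N_0(x_k,s_k+o),\qquad \Big|\prod_{k=0}^{T-1}\partial_xN_0(x_k,s_k+o)\Big|<1.$$

Its *output* is the sequence $y_k=x_{k+1}-\alpha x_k$.

A *positive (negative) pulse at phase $j$* is a sequence $(z_k)_{k\le j}$ such that $z_j=0$, $z_k\to+\infty$ ($-\infty$) as $k\to-\infty$, and

$$z_k\ne0,\qquad z_{k+1}=N_0(z_k,s_k-s_j),\qquad \partial_xN_0(z_k,s_k-s_j)\ne0\qquad(k<j).$$

A $T$-periodic sequence $\eta$ is *attainable* for $s$ if

$$\eta=\sum_i\lambda_iy^i+\zeta.\tag{23}$$

Here the sum is finite and may be empty, $\lambda_i>0$, and the $y^i$ are outputs of regular responses. For every $j$ we require that $\zeta_j\ne0$ and that a pulse with the sign of $\zeta_j$ exist at phase $j$.

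**Lemma 5.** *Let $s$ be a drive, fix $j$, and put $g_k=s_k-s_j$ and $\theta=(1-\beta/2)^{-1}$. Suppose that there are $\gamma>0$ and integers $M\ge0$ and $n$ such that, with $\gamma'=\beta\gamma/(2\alpha)$,*

$$g_{n-1},\,g_{n-2}\le-\gamma,\qquad g_k\le\gamma'\ \ (n-2-M\le k<n-2),\qquad \max_kg_k\le\gamma'\theta^{mM}.\tag{24}$$

*Then there is a positive pulse at phase $j$. If $-g$ satisfies these conditions, there is a negative pulse.*

*Proof.* We use two ways of taking a preimage under $N_0(\cdot,g)$.

(i) If $g\ne0$, this map sends the half-line $\{z:gz<0\}$ onto $\mathbf R$, with positive derivative. If $g=0$, it is $z\mapsto\alpha z$.

(ii) If $z'>0$ and $g\le(z')^m/2$, then $N_0(\theta z',g)\le(\alpha+\beta/2)\theta z'=z'$. So $z'$ has a preimage $z\ge\theta z'$. The derivative there is at least $\alpha-\nu\beta/2>0$.

By periodicity we may take $n\le j$. Start at $z_j=0$ and use (i) to define $z_{j-1},\dots,z_{n-2}$. These numbers are nonzero, because $g_{j-1}\ne0$. By (24), $z_{n-1}$ and $z_{n-2}$ are positive, and

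$$0<z_{n-1}\le\alpha z_{n-2}-\beta\gamma z_{n-2}^{-\nu}.$$

Thus $z_{n-2}^m>2\gamma'$. We can now use (ii) $M$ times, reaching a point $z$ with $z^m\ge2\gamma'\theta^{mM}\ge2\max g_k$. From there on (ii) applies at every step, and $z_k\to+\infty$. The last assertion follows by oddness. □

**Lemma 6.** *Suppose that one of the following holds.*

*(I) The sequence $\eta=0$ is attainable for some drive of period $T$.*

*(II) Some sequence $\eta$ is attainable for each of three drives of period $T$ whose sum is zero.*

*Then for every sufficiently large multiple $L$ of $T$ there is a network with zero boundary values on which (1) has a nonconstant attracting $L$-periodic orbit. In case (I) the network is a path between two boundary vertices. In case (II) it consists of three paths from three boundary vertices to a common interior vertex. Each path has at least $L$ edges.*

*Moreover, on each edge, the products over a period of*

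$$a_{e,k}=\partial_xN_\varepsilon(x_{e,k},g_{e,k})\quad\text{and of}\quad b_{e,k}=1-\tau-\frac{\nu x_{e,k}(x_{e,k+1}-x_{e,k})}{\varepsilon^2+x_{e,k}^2}\tag{25}$$

*have modulus less than one.*

*Proof.* We first take $L$ large, and then $\varepsilon$ small.

*Step 1: the edges.* Consider one drive $s$ and its decomposition (23). For each $j=0,\dots,T-1$ choose a pulse $(z_k)$ with the sign of $\zeta_j$. Put $a_k=\partial_xN_0(z_k,s_k-s_j)$ for $k<j$, and $a_j=1-\tau$. Since $z_{k+1}/z_k\to\alpha$ as $k\to-\infty$, the numbers $|z_k|$ grow geometrically. By (21),

$$\sum_{k<j}|z_{k+1}-\alpha z_k|<\infty,\qquad \sum_{k\le j}|a_k-\alpha|<\infty.\tag{26}$$

Let $t_j=z_{j-L+1}$. For $t$ near $t_j$ put $o=-s_j+t\varepsilon^\nu/\tau$, so that $N_\varepsilon(0,s_j+o)=t$ when $\varepsilon>0$. Let $H(t,\varepsilon)$ be the result of applying to $t$ the maps $N_\varepsilon(\cdot,s_k+o)$ for $k=j-L+1,\dots,j-1$ in turn.

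The function $H$ is continuous near $(t_j,0)$ for $\varepsilon\ge0$. It satisfies $H(t_j,0)=0$ and $\partial_tH(t_j,0)\ne0$. So $H(\cdot,\varepsilon)$ has a zero that tends to $t_j$ as $\varepsilon\to0$. This gives an $L$-periodic solution $x^j$ of

$$x_{k+1}=N_\varepsilon(x_k,s_k+o)\tag{27}$$

with $x^j_j=0$. As $\varepsilon\to0$ it tends to the periodic extension of $z_{j-L+1},\dots,z_j$. Its shifts by multiples of $T$ also solve (27).

By the implicit function theorem, each regular response in (23) continues to a $T$-periodic solution of (27), with its own constant $o$. Denote its output by $y^i(\varepsilon)$.

We form a consistently oriented path from the following edges, in any order:

- for each regular response, one edge of length $\lambda_i$ whose slopes are that continued solution;
- for each phase $j$, $L/T$ edges of a common length $l_j$, with slopes $x^j_{k+nT}$, $0\le n<L/T$.

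*Step 2: the lengths.* Define a $T\times T$ matrix $P$ by

$$P_{kj}=\sum_{0\le n<L/T}\big(x^j_{k+nT+1}-\alpha x^j_{k+nT}\big).$$

In the limit $\varepsilon=0$, (26) shows that $P=\operatorname{diag}(t_j)+O(1)$ as $L\to\infty$. Here $|t_j|\to\infty$ and $t_j$ has the sign of $\zeta_j$. So for large $L$ this limit matrix is invertible, and the solution of $Pl=\zeta$ is positive, since $t_jl_j\to\zeta_j$.

For such $L$ and small $\varepsilon>0$, define $l$ by $Pl=\eta-\sum_i\lambda_iy^i(\varepsilon)$. These lengths are positive and have positive limits as $\varepsilon\to0$. The total increment $U_k=\sum_e\ell_ex_{e,k}$ along the path now satisfies

$$U_{k+1}-\alpha U_k=\eta_k.\tag{28}$$

Equation (28) has only one periodic solution. In case (I), therefore, $U_k=0$, and both ends of the path can have the value zero. In case (II) we build one path for each drive. All three have the same $U_k$, so they can start at zero and end at a common vertex.

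The flux in an edge is its drive plus a constant. Hence the left side of (11) is independent of $k$ at every interior vertex. At the common vertex this holds because the drives sum to zero. Take these constants as the loads. By Lemma 1 we have a nonconstant $L$-periodic orbit of (1).

*Step 3: linearization.* Let $\omega_{e,k}$ be the first variation of $\ell_ex_{e,k}$. Its sum along a path is a number $\Omega_k$ that is the same for all paths, and is zero in case (I). By (11), the variation of the flux takes a single value $\delta_{r,k}$ on each path $r$. In case (II), $\sum_r\delta_{r,k}=0$. Put

$$R_{e,k}=\frac{\tau\ell_e}{\varphi'(x_{e,k})},\qquad R_{r,k}=\sum_{e\in r}R_{e,k},\qquad \rho_{r,k}=R_{r,k}\delta_{r,k},\qquad E_{r,k}=\sum_{e\in r}(a_{e,k}-\alpha)\omega_{e,k}.$$

Differentiating (9) gives

$$\omega_{e,k+1}=a_{e,k}\,\omega_{e,k}+\frac{R_{e,k}}{R_{r,k}}\,\rho_{r,k}\qquad(e\in r).\tag{29}$$

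Summing over $e\in r$, we get $\Omega_{k+1}-\alpha\Omega_k=E_{r,k}+\rho_{r,k}$. Thus $\rho_{r,k}=-E_{r,k}$ in case (I), while in case (II)

$$\rho_{r,k}=\frac{\sum_{r'}E_{r',k}/R_{r',k}}{\sum_{r'}1/R_{r',k}}-E_{r,k}.$$

In both cases, with the sum taken over all edges of the network,

$$|\rho_{r,k}|\le2\sum_e|a_{e,k}-\alpha|\,|\omega_{e,k}|.\tag{30}$$

Let $\varepsilon\to0$ with $L$ fixed. At each time exactly one edge of each path has slope zero, and the other slopes have nonzero limits. So $\varepsilon^\nu R_{e,k}$ has a positive limit for that edge and tends to zero for the others. The coefficients of the linear system therefore converge. The limit system satisfies (30) and

$$\omega_{e,k+1}=\begin{cases}(1-\tau)\,\omega_{e,k}+\rho_{r,k}&\text{if }x_{e,k}=0,\\ a_{e,k}\,\omega_{e,k}&\text{otherwise}.\end{cases}\tag{31}$$

The spectral radius is continuous. So it suffices to show that the period map of (31) has spectral radius less than one when $L$ is large.

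*Step 4: stability.* In (31) the regular edges evolve independently of the rest, and they decay by Definition 4. The period map is thus block triangular, and we may set their variations equal to zero.

Let $W_k$ be the maximum of $|\omega_{e,k+1}|$ over the edges with $x_{e,k}=0$. For each chosen pulse, put

$$\Pi_n=\prod_{j-L<i<n}|a_i|\qquad(j-L<n\le j).$$

By (26), $\Pi_n\le C\alpha^{L+n-j}$ with $C$ independent of $n$ and $L$. Suppose that at time $k\ge L$ an edge is at the position $z_n$ of its pulse. Going back to the previous time its slope was zero, we get

$$|\omega_{e,k}|\le\Pi_n\max_{k-L\le i<k}W_i.$$

Different edges that belong to the same pulse are at different positions. Hence (30) and (31) give

$$W_k\le\sigma_L\max_{k-L\le i<k}W_i,\qquad \sigma_L=\sum_{\text{pulses}}\Big(\Pi_j+2\sum_{j-L<n\le j}|a_n-\alpha|\,\Pi_n\Big).\tag{32}$$

There are at most $3T$ pulses. By (26) and dominated convergence, $\sigma_L\to0$ as $L\to\infty$. Once $\sigma_L<1$, we have $W_k\to0$, so every solution of (31) tends to zero. The orbit is therefore attracting for small $\varepsilon$.

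It remains to consider (25). Both quantities equal $1-\tau$ where the slope is zero. Elsewhere they have the same limit as $\varepsilon\to0$, because (21) gives

$$1-\tau-\nu\Big(\frac{N_0(x,g)}x-1\Big)=\partial_xN_0(x,g).$$

The limit of either product has modulus less than one on a regular edge, by Definition 4. On any other edge its modulus is $(1-\tau)\Pi_j\le\sigma_L<1$. Both quantities are invariant under the scaling that restores the given $\varepsilon$. □

We now supply the drives. The first construction borrows a fact from alternating currents: three phases sum to zero, while their third harmonics coincide.

**Proposition 1.** *If $p>2$, condition (II) of Lemma 6 holds.*

*Proof.* Take $\gamma=1/2$, and choose $M$ with $\gamma'\theta^{mM}\ge7$. Put $B=M+2$, $T=6B$ and

$$(c_0,\dots,c_5)=(3,\,1,\,-1,\,-3,\,-2,\,2).$$

Divide the period into six blocks, and set

$$s_{bB+i}=\Big(1+\frac{i}{10B}\Big)c_b,\qquad \eta_{bB+i}=(-1)^b\qquad(0\le b\le5,\ 0\le i<B).\tag{33}$$

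Then $s$ is a drive and $|s_k-s_j|<7$ for all $j,k$.

If $j$ lies in an even block, then $s_j>-2.2$, while $s_k\le-3$ throughout block $3$. Lemma 5 gives a positive pulse at $j$. If $j$ lies in an odd block, then $s_j<2.2$, while $s_k\ge3$ throughout block $0$. Lemma 5 gives a negative pulse at $j$. So $\eta$ is attainable for $s$, with $\zeta=\eta$.

The sequence $\eta$ has period $2B$. It is therefore also attainable for the shifted drives $(s_{k+2B})$ and $(s_{k+4B})$. The three drives sum to zero, because $c_0+c_2+c_4=c_1+c_3+c_5=0$. □

For a single path we need an edge whose output is smaller at the largest fluxes than at the smallest. Lemma 3 excludes this for $p\le3$.

**Proposition 2.** *If $p>3$, condition (I) of Lemma 6 holds.*

*Proof.* For $R>2$, consider the sequence of period $T=M+5$ given by

$$(s_0,\dots,s_{T-1})=\big(1,\ 1,\ R,\ 2R/\beta,\ 2R/\beta,\ 2,\dots,2\big).\tag{34}$$

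Start at $x_0=2^{1/m}$ and apply $x_{k+1}=N_0(x_k,s_k)$. All $x_k$ are positive, and the outputs are $y_k=\beta s_kx_k^{-\nu}$. The numbers $x_0,x_1,x_2,y_0,y_1$ do not depend on $R$. Moreover $x_3\ge\beta Rx_2^{-\nu}$ and $x_4\ge\alpha x_3$, so $y_3$ and $y_4$ are $O(R^{1-\nu})$. Since $\nu>1$, we can fix $R$ and $\lambda>0$ with

$$\max\{y_3,y_4\}<\lambda<\min\{y_0,y_1\}.\tag{35}$$

The map $N_0(\cdot,2)$ has the fixed point $2^{1/m}$, where its derivative is $1-\tau\in[0,1)$. It moves smaller positive points to the right. It moves larger points to the left without passing the fixed point. So this fixed point attracts all of $(0,\infty)$.

It follows that, as $M\to\infty$, the map over one period of (34) tends to the constant $2^{1/m}$, in the $C^1$ norm on a neighborhood of that point. For large $M$ it has an attracting fixed point nearby. This gives a positive periodic solution whose output $y$ satisfies (35).

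Next we check (24).

- Let $j\notin\{0,1\}$. Then $g_0,g_1\le-1$, and $g_k\le0$ at the $M$ preceding times. Also $\max g_k<2R/\beta$. So $g$ satisfies (24) with $\gamma=1/2$, provided $M$ is large.
- Let $j\notin\{3,4\}$. Put $\gamma=2\alpha R/\beta$, so that $\gamma'=R$. Then $-g_3,-g_4\le-\gamma-R$ and $\max(-g_k)<R$. So $-g$ satisfies (24), with $0$ in place of $M$.

Fix such an $M$. All the required inequalities hold strictly. We may therefore perturb (34) into a drive while keeping these inequalities and a regular response that satisfies (35). By Lemma 5, this drive has positive pulses at all phases other than $0,1$, and negative pulses at all phases other than $3,4$.

We need a second regular response. For $o<0$, the substitution $x=|o|^{1/m}\hat x$ turns the recurrence into $\hat x_{k+1}=N_0(\hat x_k,-1+s_k/|o|)$. As $o\to-\infty$, it has an attracting $T$-periodic solution that tends to the fixed point $-1$ of $N_0(\cdot,-1)$. This gives a regular response whose output $\hat y$ satisfies $|o|^{-1/m}\hat y_k\to-\beta$.

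For suitable $o$ and $\hat\lambda>0$, the sequence $\zeta=-y-\hat\lambda\hat y$ is thus as close as we wish to $\lambda-y$. By (35) it is negative at phases $0,1$ and positive at phases $3,4$. A small change of $\hat\lambda$ makes all its entries nonzero. Then $0=y+\hat\lambda\hat y+\zeta$ is a decomposition of the form (23). □

*Proof of Theorem 1(c).* With zero boundary values we may work on $\hat\Gamma$. Give the identified vertex the load that makes the total load zero. Then (11) holds at all vertices, and the evolution of the slopes does not depend on which vertex is held at zero.

If $p^*=3$, then $\hat\Gamma$ contains a circuit. If $p^*=2$, it contains two circuits with a common edge, and hence two vertices joined by three internally disjoint paths. By Lemma 6 and Propositions 1 and 2, a subdivision of this subgraph carries a nonconstant attracting periodic orbit. Here we take $L$ large enough for the paths of Lemma 6 to be subdivisions of the given ones.

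Attach the remaining vertices one at a time by pendant edges, with zero loads. Each new edge has flux zero and does not affect the other slopes. Its own slope has the attracting fixed point $0$, by (22). So the enlarged network still has a nonconstant attracting periodic orbit.

Finally, give all remaining edges the length $1/\delta$. They add to $G$ terms $\pm\varphi\big(\delta(u(e^+)-u(e^-))\big)$, which are smooth in $\delta$ and vanish at $\delta=0$. The orbit persists for small $\delta>0$. □

## 4. Finite Element Equations

Consider continuous piecewise linear finite elements for (2) on an interval or a polygon. The coefficient $\kappa$ is a positive constant on each element. The load vector and the nodal Dirichlet values are arbitrary.

**Theorem 2.** *Let $p>1$, $\varepsilon>0$ and $0<\tau\le1$.*

*(a) In one dimension, (1) converges for all meshes, coefficients, data and initial guesses if and only if $1+\tau/2\le p\le3$. If $p>3$, then on every sufficiently fine uniform mesh of $(0,1)$, with $\kappa=1$ and zero boundary values, some load vector gives a nonconstant attracting periodic orbit.*

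*(b) In two dimensions, (1) converges for all polygons, triangulations, coefficients, data and initial guesses if and only if $1+\tau/2\le p\le2$. If $p>2$, some such problem on a triangle, with zero boundary values, has a nonconstant attracting periodic orbit.*

*Proof.* For $p\le2$, the least eigenvalue of the Hessian of $\frac1p(\varepsilon^2+|x|^2)^{p/2}$ is $\varphi'(|x|)$. So the argument of (20), applied element by element, gives convergence in both dimensions when $1+\tau/2\le p\le2$. In one dimension Lemma 4, with $q=1/\kappa$, covers $2<p\le3$.

For $p<1+\tau/2$, take zero data and a mesh with a single interior node. Then $G(t)/(tG'(t))\to1/m$ as $|t|\to\infty$. So $u_{k+1}/u_k$ is close to $\alpha<-1$ when $|u_k|$ is large, and large initial guesses diverge.

Let $p>3$. Take the path of Lemma 6(I) and multiply all lengths by one factor, so that their sum is $1$. This does not change the evolution of the slopes. The attracting orbit and the inequalities $|\prod_ka_{e,k}|<1$ survive small changes of the lengths. For every large $n$ we may therefore take all lengths to be multiples of $1/n$.

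Now divide each edge into pieces of length $1/n$, with zero loads at the new nodes. Pieces of the same edge have the same flux. So the functions that are linear on the old edges form an invariant subspace, on which the iteration is unchanged. In the linearized iteration, the difference between the slopes of two pieces of $e$ is multiplied by $a_{e,k}$. The additional eigenvalues of the period map are thus the products $\prod_ka_{e,k}$, and the orbit is still attracting. This proves (a).

Let $p>2$. Draw the three paths of Lemma 6(II) as straight segments that meet at angles of $120^\circ$, each edge having its own length. The domain is the triangle spanned by the three boundary vertices.

Over each edge $e$ erect an isosceles triangle $K_e$. Make these triangles so flat that their apices lie inside the domain and any two of them meet at most in a vertex of the network. Complete them to a triangulation without new vertices. This is possible because every plane straight-line graph extends to a triangulation of the convex hull of its vertices. Put $\kappa=\ell_e/|K_e|$ on $K_e$ and $\kappa=\delta$ elsewhere. Keep the loads of the network, and put zero loads at the apices.

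As unknowns take the values on the network and the derivatives $v_e$ of $u$ on $K_e$ normal to $e$. This linear change of variables commutes with (1). At $\delta=0$ the energy is

$$\frac1p\sum_e\ell_e(\varepsilon^2+x_e^2+v_e^2)^{p/2}-\sum_if_iu(i).\tag{36}$$

It has a positive definite Hessian and is even in each $v_e$. So the subspace $v=0$ is invariant and carries the orbit of Lemma 6. Along this orbit, the Newton equation for $v_e$ reads, to first order in $v$,

$$\tau v_{e,k}+(v_{e,k+1}-v_{e,k})+\nu v_{e,k}\,\frac{x_{e,k}(x_{e,k+1}-x_{e,k})}{\varepsilon^2+x_{e,k}^2}=0.$$

That is, $v_{e,k+1}=b_{e,k}v_{e,k}$. By the last assertion of Lemma 6 the orbit is attracting for (36). It therefore persists for small $\delta>0$, which proves (b). □

**Remark 2.** (a) The examples depend on $\tau$. They show that for $p>p^*$ no constant step chosen from $p$ and $\varepsilon$ alone guarantees convergence. They do not concern line searches or steps chosen from the data.

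(b) The basins of attraction are open, but we give no lower bound for their size.

(c) The planar example uses a variable coefficient and a nonuniform mesh. We do not know whether $\kappa=1$ is possible there. The case $\varepsilon=0$, in which (1) is not defined everywhere for $p\neq2$, is not treated.

Our last example shows that the threshold $p=3$ is attained by a standard physical law.

**Example 1.** Pipes connect $n$ reservoirs, with heads $H_i$, to a junction with unknown head $H$ and demand $D$. With regularized head losses and resistances $r_i>0$, the flows $x_i$ satisfy

$$r_i\varphi(x_i)=H_i-H\quad(1\le i\le n),\qquad \sum_ix_i=D.\tag{37}$$

After its first step, Newton's method with $\tau=1$ for the unknowns $(x,H)$ is the iteration (18). The measure is counting measure, $q_i=1/r_i$, $o_i=H_i/r_i$, and $-s_k$ is the new head.

By Lemma 4, the method converges from every initial guess when the head-loss exponent $p-1$ lies in $(1,2]$. This includes the Hazen–Williams exponent $1.852$ and the quadratic Darcy–Weisbach law. For every exponent above $2$, the uniform-mesh example of Theorem 2(a) gives a junction with $r_i=1$ and $D=0$ at which the method has a nonconstant attracting periodic orbit.
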